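# A Short Proof of the Maximum-Eigenvalue Bound for Planning Under Intermittent Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the scalar recursion with which Bopardikar, Englot and Speranzon bound the expected largest eigenvalue of a Kalman filter's error covariance when sensors miss measurements at random. As in their work, the filter is linearized along a fixed trajectory and the misdetections are independent. The growth constant in the recursion must dominate the squared operator norm of the state Jacobian, which corrects a misprint in the original statement.

We prove the bound in two steps. One application of the Cauchy–Schwarz inequality bounds the new eigenvalue by an affine function of the old one. The expectation of that function then gives the recursion. The argument needs no eigenvalue inequalities for matrix sums, no concavity or monotonicity checks, and no appeal to Jensen's inequality.

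## I. Introduction

A vehicle that localizes itself from beacons or visual features will sometimes receive no measurement. Its error covariance $P_t$ is then random, even on a route fixed in advance, and the number of detection histories grows exponentially with time. The Robust Belief Roadmap of Bopardikar, Englot and Speranzon [1] ranks routes by a single number, an upper bound on the expectation of the largest eigenvalue $\ell_t$ of $P_t$. The validity of this bound, for independent misdetections along a nominal trajectory, is the main theorem of that paper [1, Theorem III.3].

Our contribution is a shorter proof of that theorem. It rests on the inequality

$$
\ell_t\le \frac{a\ell_{t-1}+b+s_ty^2}{(1+s_ty)^2}\qquad\text{for all }y\ge0 .
$$

Here $a$ bounds the squared norm of the state Jacobian, $b$ bounds the process noise covariance, and $s_t$ is the smallest eigenvalue of the information received at time $t$. The right side is affine in $\ell_{t-1}$, so its expectation can be computed directly. Choosing $y$ to be the current bound on $\mathbb E[a\ell_{t-1}+b]$ cancels one factor of the denominator and leaves the recursion of [1].

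The planner of [1] builds on the belief roadmap of Prentice and Roy [4], and was later published in conference and journal versions [2], [3]. Chaves *et al.* [5] study risk-averse planning under random measurement acquisition. Donley and Moore [6] propagate moments of the estimator error under intermittent corrections. For a time-invariant system, Sinopoli *et al.* [7] bound the expected covariance matrix. Such a matrix bound controls the largest eigenvalue of $\mathbb E[P_t]$, which can be smaller than the quantity $\mathbb E[\ell_t]$ considered here.

The only earlier proof of the theorem that we know is the one in [1]; we have not been able to consult the full texts of [2], [3]. That proof establishes three eigenvalue inequalities and combines them into a rational one-step bound. It expands a conditional expectation over all sensor subsets, checks concavity by a second derivative, and applies Jensen's inequality. It then checks monotonicity by a first derivative to close an induction. We keep the induction and replace the other steps by the displayed inequality and linearity of expectation.

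The idea behind the replacement is classical. Bounding a Riccati update by the affine map of a suboptimal gain is a central tool of [7], and Mo's notes [8] take expectations of such affine bounds. Our inequality corresponds to a scalar gain, and can also be derived from the variational inequality for parallel sums of Anderson and Duffin [9]. Its right side is a tangent line to the rational bound of [1]. What we add is the observation that this line comes straight from the filter equation by one use of Cauchy–Schwarz, and that it suffices for the whole theorem. Our proofs invoke no result from these works.

Section II fixes the model, and Section III states the results. Section IV notes what they give a planner, Section V works out an example, and Section VI concludes. The complete proofs are in the Appendix.

## II. Problem Formulation

We write $\bar\lambda(A)$ and $\underline\lambda(A)$ for the largest and smallest eigenvalues of a symmetric matrix $A$. A prime denotes transposition, and $\|\cdot\|$ is the Euclidean operator norm.

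With $m$ sensors, the covariance of the extended Kalman filter obeys

$$
P_t^{-1}=X_t^{-1}+M_t,\qquad t\ge1, \tag{1}
$$

where

$$
X_t:=F_tP_{t-1}F_t'+Q_t,\qquad M_t:=\sum_{j=1}^m\gamma_{j,t}H_{j,t}'R_{j,t}^{-1}H_{j,t}.
$$

The matrices $F_t$ and $H_{j,t}$ are the Jacobians of the dynamics and of sensor $j$. The covariances $P_0$ and $Q_t$ are positive semidefinite. The matrices $R_{j,t}$ and $X_t$ are positive definite, as the inverses above require. The variable $\gamma_{j,t}$ equals $1$ if sensor $j$ reports at time $t$, and $0$ otherwise. Put

$$
\ell_t:=\bar\lambda(P_t),\qquad s_t:=\underline\lambda(M_t)\ge0 .
$$

The initial covariance is either deterministic, or independent of all the $\gamma_{j,t}$ with $\mathbb E[\ell_0]<\infty$.

The first two assumptions below express the standing assumptions of [1]. The third fixes the constants.

**Assumption II.1 (Independence).** The $\gamma_{j,t}$ are mutually independent, with known probabilities $p_{j,t}=\Pr(\gamma_{j,t}=1)$.

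**Assumption II.2 (Nominal trajectory).** The matrices $F_t,Q_t,H_{j,t},R_{j,t}$ are evaluated along a trajectory fixed in advance, and so are deterministic.

**Assumption II.3 (Constants).** The numbers $a,b$ satisfy $\|F_t\|^2\le a$ and $\bar\lambda(Q_t)\le b$ for all $t$ under consideration.

**Problem II.1.** Bound $\mathbb E[\ell_t]$ by a deterministic scalar recursion.

**Remark II.1.** In [1], the constant $a$ is printed as $\sup\bar\lambda(F)$. However, the one-step bound there contains $\bar\lambda^2(F)$, and its proof uses $\bar\lambda$ as an operator norm. The intended constant is therefore $\sup\|F\|^2$.

No smaller constant works for all initial covariances and detection probabilities. Suppose that $a<\|F_1\|^2$, and take $P_0=rI$ and all $p_{j,1}=0$. Then $\ell_1\ge r\|F_1\|^2$, which for large $r$ exceeds the value $ar+b$ given by the recursion (4) below.

## III. Analytical Bound on Performance

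### A. Bound for a fixed pattern of detections

The first result is deterministic and involves only one time step.

**Lemma III.1 (Affine bound).** *If $\|F_t\|^2\le a$ and $\bar\lambda(Q_t)\le b$, then for every realization of (1) and every $y\ge0$,*

$$
\ell_t\le\frac{a\ell_{t-1}+b+s_ty^2}{(1+s_ty)^2}. \tag{2}
$$

The proof is in Appendix A. Setting $y=a\ell_{t-1}+b$ recovers the rational one-step bound $\ell_t\le y/(1+s_ty)$ of [1, Theorem III.1]. We do not need that bound, because we will choose a nonrandom $y$ instead.

### B. Bound under stochastic sensor misdetections

For a set $S\subseteq\{1,\dots,m\}$ of reporting sensors, define the following quantities, whose dependence on $t$ is suppressed:

$$
\begin{aligned}
\pi_S&:=\prod_{j\in S}p_{j,t}\prod_{j\notin S}(1-p_{j,t}), &
\sigma_S&:=\underline\lambda\Big(\sum_{j\in S}H_{j,t}'R_{j,t}^{-1}H_{j,t}\Big),\\
c_S&:=a\sigma_S, & d_S&:=b\sigma_S+1 .
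\end{aligned}\tag{3}
$$

These are the constants of [1], with $c_\emptyset=0$ and $d_\emptyset=1$. Any of the $\sigma_S$ may be zero.

**Theorem III.1 (Stochastic misdetections; [1, Theorem III.3]).** *Under Assumptions II.1–II.3, let*

$$
u_0=\mathbb E[\ell_0],\qquad
u_t=(au_{t-1}+b)\sum_{S\subseteq\{1,\dots,m\}}\frac{\pi_S}{c_Su_{t-1}+d_S}. \tag{4}
$$

*Then $\mathbb E[\ell_t]\le u_t$ for every $t$. The same conclusion holds for any real sequence that satisfies (4) with both equalities replaced by $\ge$.*

The proof is in Appendix B. The last sentence of the theorem also yields the cheaper recursion of [1], with no second induction.

**Corollary III.1 (Simplified bound; [1, Corollary III.1]).** *Under the same assumptions, $\mathbb E[\ell_t]\le w_t$, where $w_0=\mathbb E[\ell_0]$ and*

$$
w_t=(aw_{t-1}+b)\Bigg(\prod_{j=1}^m(1-p_{j,t})+\sum_{j=1}^m\frac{p_{j,t}}{c_{\{j\}}w_{t-1}+d_{\{j\}}}\Bigg).
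$$

The proof is in Appendix C. The deterministic closed-form estimate in [1, Theorem III.2] is a separate result, which we neither use nor reprove.

## IV. Application to Path Planning Missions

Each path in a roadmap fixes a nominal trajectory. Under the assumptions above, iterating (4) along the path therefore bounds the expected largest eigenvalue at its endpoint. This is the cost used by the planner of [1].

The proof leaves some freedom in computing this cost. Intermediate values may be rounded upward, and $a,b$ may be chosen separately at each step. Sensors may also be correlated within a time step, provided that the detection vectors at different times remain independent. In that case, $\pi_S$ in (4) is the probability that exactly the sensors in $S$ report.

## V. Computational Results

An exact example illustrates the proof. Take a scalar state and one sensor, with $F=Q=H=R=P_0=1$, $p=1/2$ and $a=b=1$. Recursion (4) gives $u_1=4/3$ and $u_2=91/60$. At time $2$ the proof uses $y=u_1+1=7/3$, and the four equally likely histories are as follows.

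| $(\gamma_1,\gamma_2)$ | $\ell_1$ | $\ell_2$ | Right side of (2) |
|---|---|---|---|
| $(0,0)$ | $2$ | $3$ | $3$ |
| $(1,0)$ | $2/3$ | $5/3$ | $5/3$ |
| $(0,1)$ | $2$ | $3/4$ | $19/25$ |
| $(1,1)$ | $2/3$ | $5/8$ | $16/25$ |
| Mean | $4/3$ | $145/96$ | $91/60$ |

The last column dominates $\ell_2$ in every history, and its mean is exactly $u_2$.

Independence over time cannot be dropped: if $\gamma_2=\gamma_1$, then $\mathbb E[\ell_2]=29/16>u_2$. The example also illustrates Remark II.1. Changing $F$ to $2$ gives $\mathbb E[\ell_1]=35/12$. The corrected constant $a=4$ reproduces this value, whereas the printed constant $a=2$ gives only $15/8$.

## VI. Conclusion and Future Directions

For independent misdetections along a fixed trajectory, the bound of [1], with its constant $a$ corrected, follows from one Cauchy–Schwarz inequality and one expectation per time step. Inequality (2) holds whatever the law of the misdetections. It may therefore be a useful starting point for bursty outages, where (4) can fail.

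## Appendix

### A. Proof of Lemma III.1

We omit the subscript $t$ on $F,Q,X,M,s$. Let $v$ be a unit eigenvector of $P_t$ for the eigenvalue $\ell_t>0$. Equation (1) and the definition of $X$ give

$$
\begin{aligned}
v'X^{-1}v+s&\le v'(X^{-1}+M)v=1/\ell_t,\\
v'Xv&=(F'v)'P_{t-1}(F'v)+v'Qv\le a\ell_{t-1}+b .
\end{aligned}
$$

The vectors $(X^{-1/2}v,\ \sqrt s)$ and $(X^{1/2}v,\ y\sqrt s)$ have inner product $1+sy$. By Cauchy–Schwarz,

$$
(1+sy)^2\le\big(v'X^{-1}v+s\big)\big(v'Xv+sy^2\big)\le\frac{a\ell_{t-1}+b+sy^2}{\ell_t},
$$

which is (2). ∎

### B. Proof of Theorem III.1

The claim holds at $t=0$. Suppose that $\mathbb E[\ell_{t-1}]\le u_{t-1}$, and apply (2) with the constant $y:=au_{t-1}+b$. The variable $\ell_{t-1}$ depends only on $P_0$ and on detections before time $t$, so it is independent of $s_t$. Hence

$$
\mathbb E[\ell_t]
\le\mathbb E\left[\frac{a\,\mathbb E[\ell_{t-1}]+b+s_ty^2}{(1+s_ty)^2}\right]
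\le\mathbb E\left[\frac{y+s_ty^2}{(1+s_ty)^2}\right]
=\mathbb E\left[\frac{y}{1+s_ty}\right].
$$

With probability $\pi_S$, exactly the sensors in $S$ report, and then $1+s_ty=c_Su_{t-1}+d_S$. The last expectation is thus the right side of the recursion (4), which is at most $u_t$. ∎

### C. Proof of Corollary III.1

Adding positive semidefinite matrices cannot lower the smallest eigenvalue, so $\sigma_S\ge\sigma_{\{j\}}$ whenever $j\in S$. For nonempty $S$ and $w\ge0$, it follows that

$$
\frac1{c_Sw+d_S}\le\sum_{j\in S}\frac1{c_{\{j\}}w+d_{\{j\}}}.
$$

Multiply by $\pi_S$, sum over nonempty $S$ using $\sum_{S\ni j}\pi_S=p_{j,t}$, and add $\pi_\emptyset$ to both sides. Taking $w=w_{t-1}$ shows that $(w_t)$ satisfies (4) with $\ge$, so Theorem III.1 applies. ∎
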